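\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pf}{\mathcal{P}_f}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ts}{t_\star}
\allowdisplaybreaks

\title{Distribution-free calibration:\\ ties, level sets and an exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Podkopaev and Ramdas proved that an injective post-hoc algorithm cannot be calibrated without distributional assumptions. We determine how close to injective a calibrated algorithm can be. Consider any distribution with noisy binary labels and a nonatomic score, and all algorithms that are distribution-free $(\eps,\alpha)$-calibrated from $n$ points. As $\eps,\alpha\to0$ with $n$ growing fast enough, the least possible probability that two test points receive the same forecast is $(1+o(1))/(8e\,\alpha n^2\eps^2)$. For every fixed $\alpha<1$ we give matching finite-sample bounds of order $1/(n\eps)^2$. In particular, asymptotic calibration is compatible with a tie probability of at most $\tau_n$ if and only if $n^2\tau_n\to\infty$. The best previous result limited the effective number of forecast values to $n^2$. We show that the correct order is $n^2\eps^2$, and attain it with a hashed version of histogram binning.
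\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)\sim P$ consist of a feature in a space $\X$ and a label in $\{0,1\}$. A forecast $h:\X\to[0,1]$ is calibrated when $\E[Y\mid h(X)]=h(X)$. Given a tolerance $\eps>0$, we measure departures from this identity by
\[
\err_P(h):=P\big(\,|\E_P[Y\mid h(X)]-h(X)|>\eps\,\big).
\]
The conditional expectation averages labels over points that share a forecast. If $h$ is injective, no averaging takes place, and calibrating $h$ is as hard as learning $\E[Y\mid X]$. This is the reason behind the impossibility theorem of Gupta, Podkopaev and Ramdas \cite[Theorem 3]{GPR}: no injective recalibration method, such as Platt or temperature scaling, is asymptotically calibrated for all distributions. Some forecasts must therefore be tied. This paper finds how often.

\textbf{Post-hoc calibration setup.} A score $f:\X\to[0,1]$ is fixed in advance, and we write $Z=f(X)$. An algorithm $\A$ receives $f$ and a sample $\D_n=\{(X_i,Y_i)\}_{i\in[n]}\sim P^n$, and returns a function $h_n=\A(\D_n,f):\X\to[0,1]$. It may use independent randomness while fitting $h_n$. Unless stated otherwise, $\Pr$ and $\E$ average over $\D_n$, this randomness, and independent test points. As in \cite{GPR}, all sets and maps are taken to be measurable.

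Our lower bounds develop the resampling argument of Vovk et al.\ \cite{VGS} and Barber \cite{Barber}. Our algorithms combine histogram binning \cite{ZE} with hashing, in the spirit of Cotter et al.\ \cite{CNG}. The closest earlier result is due to Rossellini et al.\ \cite{RSBRW}, and Section~\ref{sec:related} gives a detailed comparison. Proofs are deferred to the Appendix.

\section{Calibration, level sets and ties}

\subsection{Distribution-free guarantees}

\begin{definition}[Calibration \cite{GPR}]\label{def:cal}
An algorithm is \emph{distribution-free $(\eps,\alpha)$-calibrated} at sample size $n$ if
\[
\E_{\D_n\sim Q^n}[\err_Q(h_n)]\le\alpha\qquad\text{for every score $f$ and every distribution $Q$.}
\]
It is \emph{distribution-free asymptotically calibrated} at level $\alpha$ if this holds for all $n$ with tolerances $\eps_n\to0$.
\end{definition}

The original definition takes $\alpha<1/2$. We allow any $\alpha\in(0,1)$. Let $\Pf$ be the set of distributions under which $Z$ is nonatomic. Put $\eta(x)=\E_P[Y\mid X=x]$ and $s(x)=\min\{\eta(x),1-\eta(x)\}$, and call $P$ \emph{noisy} if $s(X)>0$ almost surely.

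\subsection{Measuring non-injectivity}

\begin{definition}[Level mass and tie probability]
The \emph{level mass} of $h_n$ at $x$ is $p_n(x):=P_X\{x':h_n(x')=h_n(x)\}$. The \emph{tie probability} of $\A$ under $P$ is
\[
\tau_n(\A,P):=\Pr\big(h_n(X_{n+1})=h_n(X_{n+2})\big)=\E[p_n(X)].
\]
We write $\tau_n^\star(\eps,\alpha;P)$ for its infimum over all distribution-free $(\eps,\alpha)$-calibrated algorithms.
\end{definition}

If $h_n$ is an injective function of $f$ and $P\in\Pf$, the tie probability is zero. A forecast with $K$ equally likely values has tie probability $1/K$. The algorithms in the infimum may be designed with $P$ in mind, but they must be calibrated for every distribution.

\subsection{How rare can ties be?}

We let $\eps$ and $\alpha$ depend on $n$, and consider the conditions
\begin{gather}
\eps\to0,\qquad\alpha\to0,\qquad\alpha n\eps\to\infty,\label{eq:R1}\\
n\eps^2/\ln(1/\alpha)\to\infty.\label{eq:R2}
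\end{gather}
Condition \eqref{eq:R2} says that a single mean can be estimated to accuracy $o(\eps)$ with confidence $1-\alpha$.

\begin{theorem}\label{thm:main}
Let $P\in\Pf$ be noisy.
\begin{enumerate}
\item[(a)] Under \eqref{eq:R1} and \eqref{eq:R2},
\[
\tau_n^\star(\eps,\alpha;P)=\frac{1+o(1)}{8e\,\alpha\,n^2\eps^2}.
\]
The same holds if only deterministic algorithms are allowed.
\item[(b)] If $\alpha\in(0,1)$ is fixed, $\eps\to0$ and $n\eps^2\to\infty$, then $\tau_n^\star(\eps,\alpha;P)=\Theta(1/(n\eps)^2)$.
\end{enumerate}
\end{theorem}

The constant in (a) does not depend on the amount of label noise. Some noise is needed, however. Consider the algorithm that returns $\eps f$ if all observed labels are zero, and the average label otherwise. By the Markov and Hoeffding inequalities, it satisfies Definition~\ref{def:cal} with $\alpha=1/(n\eps)+2e^{-2n\eps^2}$. Yet it has no ties when $P\in\Pf$ and $Y\equiv0$.

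Section~\ref{sec:lower} gives the lower bounds in Theorem~\ref{thm:main}, and Section~\ref{sec:upper} the upper bounds. Throughout,
\[
\ts:=1/(\alpha n^2\eps^2).
\]

\section{Impossibility results for forecasts with few ties}\label{sec:lower}

\subsection{A finite-sample bound on level masses}

The first result applies to every algorithm, including those for which $h_n$ is not a function of $f$.

\begin{theorem}\label{thm:finite}
Let $\A$ be distribution-free $(\eps,\alpha)$-calibrated. For every $P$, $\sigma\in(0,1/2]$ and $t\in[0,1]$,
\[
\Pr\big(s(X)\ge\sigma,\ p_n(X)\le t\big)\le\alpha+\frac{2\eps}{\sigma}+3\left(\frac{n^2\eps^2t}{\sigma^2}\right)^{1/3}.
\]
\end{theorem}

Thus, apart from the permitted failure probability, noisy points lie in level sets of mass at least of order $1/(n\eps)^2$.

\begin{corollary}\label{cor:imp}
Fix $\alpha\in(0,1)$ and a noisy $P$. There are $c,\eps_0>0$ such that $\tau_n^\star(\eps,\alpha;P)\ge c/(n\eps)^2$ for all $n$ and all $\eps\le\eps_0$. Hence every distribution-free asymptotically calibrated algorithm satisfies $n^2\tau_n(\A,P)\to\infty$.
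\end{corollary}

Taking $P\in\Pf$ with $\eta\equiv1/2$ recovers \cite[Theorem 3]{GPR}. More generally, asymptotic calibration fails whenever the forecast has a continuous distribution under a single noisy $P$. This covers every method that applies a nonconstant real-analytic map to $f$. It confirms, for all $\alpha<1$, the conjecture of \cite[Section 3.3]{GPR} on parametric methods with continuous output, if continuity refers to the distribution of the forecast. (Continuity of the map alone cannot suffice, because the average label is a continuous map.) For guarantees of small expected calibration error, this qualitative consequence is already in \cite{RSBRW}.

\subsection{The exact constant}

Theorem~\ref{thm:finite} does not capture the factor $1/\alpha$. That requires a different family of hard distributions.

\begin{theorem}\label{thm:lower}
If $P$ is noisy and \eqref{eq:R1} holds, then $\liminf_{n}\tau_n^\star(\eps,\alpha;P)/\ts\ge1/(8e)$.
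\end{theorem}

Here is the intuition; the proof is in Appendix~\ref{app:lower}. We plant $N$ random atoms of mass $w$, called spikes, in $P$. They go unnoticed if none is sampled twice, which has probability about $e^{-n^2Nw^2/2}$. A single spike miscalibrates a level set of mass $p$, label mean $1/2$ and forecast $1/2$ once $w$ exceeds about $2\eps p$. The damage is proportional to $Ne^{-n^2Nw^2/2}$, which peaks at $N=2/(nw)^2$. For the rescaled level mass $q=p_n(X)/\ts$, keeping the damage below $\alpha$ for every $w$ amounts to
\[
\E[q\one\{q\le x\}]\le2ex^2\qquad\text{for all }x>0.
\]
The uniform law on $[0,1/(4e)]$ meets these constraints with equality on its support, and its mean is $1/(8e)$. The proof must also handle other label means and deliberately biased forecasts. It does so by flipping the labels of the spikes and using convexity.

\subsection{Monotone recalibration needs more ties}

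An adaptation of the construction of Lee and Barber \cite{LB} shows that optimal algorithms cannot be monotone in the score.

\begin{proposition}\label{prop:mono}
Let $\A$ be distribution-free $(\eps,\alpha)$-calibrated. Suppose it always returns $h_n=g_n\circ f$, where the level sets of $g_n$ are intervals. If $P\in\Pf$ and $s(X)\ge\sigma\ge3\eps$ almost surely, then for all $t>0$,
\[
\Pr(p_n(X)\le t)\le2\alpha+9\,(n^2\eps^4t/\sigma^2)^{1/3}.
\]
\end{proposition}

For fixed $\sigma$ and $\alpha<1/2$, such algorithms have tie probability $\Omega(1/(n^2\eps^4))$. This exceeds the optimum by a factor of order $\eps^{-2}$.

\section{Achieving calibration with few ties}\label{sec:upper}

The standard guarantees for histogram binning allow at most order $n\eps^2$ bins, since each bin mean is estimated separately \cite{GPR,GR}. Reaching $n^2\eps^2$ values requires level sets that mostly contain no data. We make each level set a random subset of a bin, so that it inherits the mean of that bin.

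\subsection{Hashed binning}

Fix a number of bins $B\le n$ and a partition of $[0,1]$ into finitely many intervals, called \emph{cells}. Let $E$ be the event that the scores $Z_i=f(X_i)$, $i\in[n]$, lie in distinct cells. \emph{Hashed binning} proceeds as follows.
\begin{enumerate}
\item If $E$ fails, return the constant forecast $n^{-1}\sum_iY_i$.
\item Otherwise merge consecutive cells into $B$ bins, each containing at least $\lfloor n/B\rfloor$ scores. Let $\widehat\pi_b$ be the fraction of scores in bin $b$, and $\widehat\mu_b$ their average label.
\item Colour the cells independently. A cell in bin $b$ receives colour $k\in\{0,\dots,K_b-1\}$ with probability $\theta_{b,k}$.
\item On the cells of bin $b$ with colour $k$, forecast a value in $[0,1]$ within $1/n$ of a target $\nu_b$. Use distinct values for distinct pairs $(b,k)$.
\end{enumerate}
The choices in steps 2 and 4 are made by any fixed rule that depends on the data only through the unordered sample. It remains to specify the cells, the colour probabilities and the targets.

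\subsection{A finite-sample guarantee for all nonatomic scores}

In \emph{uniform} hashed binning with parameter $K$, the cells form the coarsest of the nested dyadic partitions of $[0,1]$ that separates the scores. If two scores are equal, $E$ is declared to fail. We take $K_b=\lceil K\widehat\pi_b\rceil$, $\theta_{b,k}=1/K_b$ and $\nu_b=\widehat\mu_b$.

\begin{theorem}\label{thm:uniform}
Let $n\ge32B^2$ and $K\ge2B$. For every $\eps\in(0,1]$, uniform hashed binning is distribution-free $(\eps,\alpha)$-calibrated with
\[
\alpha=\frac{240K}{n^2\eps^2}+2\exp\left(-\frac{n\eps^2}{128B^2}\right).
\]
Its tie probability is at most $2/K+6/n^2$ under every $P\in\Pf$.
\end{theorem}

Taking $B=1$ and $K=\alpha n^2\eps^2/480$, and combining with Corollary~\ref{cor:imp}, proves Theorem~\ref{thm:main}(b). We also obtain the exact boundary of the impossibility theorem.

\begin{corollary}\label{cor:iff}
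Fix $\alpha\in(0,1)$, a noisy $P\in\Pf$ and a sequence $\tau_n\in(0,1]$. There is an algorithm that is distribution-free asymptotically calibrated at level $\alpha$ and has $\tau_n(\A,P)\le\tau_n$ for all large $n$ if and only if $n^2\tau_n\to\infty$.
\end{corollary}

\subsection{Attaining the exact constant}

The discussion after Theorem~\ref{thm:lower} suggests that the level mass of a test point should be uniformly distributed. This happens when the level masses form a geometric sequence. \emph{Geometric} hashed binning uses any fixed partition into $2^n$ cells, and constants $a>0$ and $\delta\in(0,1/10)$. It sets
\[
\gamma_b=\frac{a\ts}{\widehat\pi_b},\qquad K_b=\left\lceil\frac1{\delta\gamma_b}\right\rceil,\qquad\theta_{b,k}\propto e^{-k\gamma_b},\qquad\nu_b=\eps'+(1-2\eps')\widehat\mu_b,
\]
where $\eps'=(1-3\delta)\eps$. Shrinking the target towards $1/2$ makes a level set equally resistant to spikes of either label.

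\begin{theorem}\label{thm:geometric}
Assume \eqref{eq:R1} and \eqref{eq:R2}, and fix $B$ and $\lambda>1$. There are $a$, $\delta$ and $n_0$, not depending on the cells, such that for $n\ge n_0$ geometric hashed binning is distribution-free $(\eps,\alpha)$-calibrated and
\[
\tau_n(\A,P)\le\frac{\lambda\ts}{8e}+n^2\sum_{\text{cells }c}P(Z\in c)^2\qquad\text{for every }P.
\]
A deterministic version of the algorithm has the same properties.
\end{theorem}

With cells of equal length, the last term is $O(n^22^{-n})=o(\ts)$ whenever $Z$ has a bounded density. One algorithm is therefore optimal for all such noisy distributions at once. For a general $P\in\Pf$, use cells of equal $P$-mass. Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:main}(a).

\section{Other related work}\label{sec:related}

A finite-sample impossibility result for injective maps appears in \cite[Chapter 12]{ABB}. Rossellini et al.\ \cite[Theorem 4.1]{RSBRW} removed the injectivity assumption. They allow labels in $[0,1]$ and assume that, for every distribution, the expected calibration error $\E_P|\E_P[Y\mid h_n(X)]-h_n(X)|$ is at most $c$ with probability $1-\delta$. Let $S_\gamma$ be the least number of forecast values that carry mass $1-\gamma$. They prove
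\[
\Pr(S_\gamma>n^2)\le2e\,(c+\delta+1/n)/\sigma_\gamma^2(P),
\]
where $\sigma^2_\gamma(P)$ measures label noise. The threshold $n^2$ does not depend on the accuracy, and for binary labels the bound is vacuous once $c+\delta\ge0.05$.

For binary labels, our results sharpen this bound in its own terms. Their hypothesis implies $(c/\beta,\delta+\beta)$-calibration for every $\beta>0$. Also, $S_\gamma>1/t$ forces $P_X(p_n\le t)>\gamma$. So if $s(X)\ge\sigma$ and $Cn^2c^2\ge1$, Theorem~\ref{thm:finite} and Markov's inequality give
\[
\Pr(S_\gamma>Cn^2c^2)\le\frac1\gamma\left(\delta+\beta+\frac{2c}{\beta\sigma}+\frac3{(C\beta^2\sigma^2)^{1/3}}\right).
\]
The order $n^2c^2$ is attained for $c\gg n^{-1/2}$ and fixed $\delta$. Indeed, integrating Theorem~\ref{thm:uniform} over $\eps$ with $B=1$ bounds the mean calibration error by $O(\sqrt K/n+n^{-1/2})$. Moreover, Cauchy--Schwarz gives $S_\gamma\ge(1-\gamma)^2/\E[p_n(X)\mid h_n]$, which is at least of order $K$ in probability.

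Lee and Barber \cite{LB} found an $n^2$ threshold for distribution-free confidence intervals for a regression function. They also suggested that inference on average over many more than $n$ bins may be possible. In their setting the partition is given, whereas our algorithms gain from choosing it at random. Distribution-free guarantees for classical discrete methods are given in \cite{GR} for binning and in \cite{RBRS} for isotonic regression.

Replacing random predictions by a hash, with an error governed by a sum of squared masses, is an idea of Cotter et al.\ \cite{CNG}. Noarov and Roth \cite{NR} use one random seed per cell to obtain deterministic multicalibrated predictors. We borrow this device for a different purpose, namely to create as many level sets as possible.

\section{Conclusion}

We replaced the injectivity hypothesis in the impossibility theorem of \cite{GPR} by a necessary and sufficient condition on ties, and found the optimal tie probability with its leading constant. We have not determined the constant for fixed $\alpha$, or for distributions that are noiseless on part of the feature space.

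\textbf{Takeaway message.} Distribution-free calibration at accuracy $\eps$ permits order $n^2\eps^2$ effective forecast values and no more. Our optimal forecasts stay within $\eps+1/n$ of ordinary histogram binning. A large number of distinct calibrated values is therefore not evidence that a forecast distinguishes finely between individuals.

\appendix
\part*{Appendix}
The proofs follow the order of the main text. Lemmas~\ref{lem:ball}--\ref{lem:birthday} are collected in Appendix~\ref{app:aux}.

\section{Proofs of results in Section~\ref{sec:lower}}

In this appendix $p_n$, $\eta$ and $s$ are always computed under $P$, even when the data come from another distribution.

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $\Pi$ be the probability to be bounded, and fix an integer $m>n$. Following \cite{Barber}, we build a random distribution with finite support and random conditional means. Draw $A_1,\dots,A_m\sim P_X$ and $\xi_1,\dots,\xi_m\sim\mathrm{Unif}[-1,1]$ independently. Set $\eta_j=\eta(A_j)+s(A_j)\xi_j\in[0,1]$. A draw from $Q$ picks $j\in[m]$ uniformly and returns $A_j$ with a $\mathrm{Bernoulli}(\eta_j)$ label.

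Run $\A$ on $n$ draws from $Q$. Their indices are distinct with probability $\rho=\prod_{i<n}(1-i/m)$. Condition on this event and, by symmetry, on the indices being $1,\dots,n$. Then $\D_n\sim P^n$. The pairs $(A_j,\xi_j)_{j>n}$ keep their original law, and are independent of $h_n$ and the first $n$ pairs.

Call $j>n$ \emph{marked} if $s(A_j)\ge\sigma$ and $p_n(A_j)\le t$. The expected number of marked indices is $(m-n)\Pi$. Group the indices in $[m]$ by the value of $h_n(A_j)$. Let group $\ell$ have $k_\ell$ members, of which $d_\ell$ are marked. Its level set is calibrated to within $\eps$ under $Q$ only if $\sum_{j\in\ell}\eta_j$ lies in a given interval of length $2\eps k_\ell$.

Condition on everything except the $\xi_j$ with $j$ marked. If $d_\ell\ge1$, Lemma~\ref{lem:ball} bounds the density of this sum by $1/(\sigma\sqrt{2d_\ell})$. The group is therefore calibrated with probability at most $\sqrt2\eps k_\ell/(\sigma\sqrt{d_\ell})$. By Cauchy--Schwarz and $\sum_\ell k_\ell=m$, the expected number of marked indices in calibrated groups is at most
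\[
\frac{\sqrt2\eps}\sigma\,\E\sum_\ell k_\ell\sqrt{d_\ell}\le\frac{\sqrt2\eps}\sigma\Big(m\,\E\sum_\ell k_\ell d_\ell\Big)^{1/2}.
\]
The last sum counts pairs $(i,j)$ in one group with $j$ marked. For $i\ne j$, this requires that $p_n(A_i)\le t$ and that $A_j$ falls in the level set of $A_i$. This has probability at most $t$, because $A_j$ is independent of $(h_n,A_i)$. Hence $\E\sum_\ell k_\ell d_\ell\le m+m^2t$.

Each index has $Q$-mass $1/m$. Averaging the calibration guarantee over $Q$ gives
\[
\alpha\ge\rho\Big(1-\frac nm\Big)\Pi-\frac{\sqrt2\eps}\sigma\sqrt{1+mt}\ge\Pi-\frac{n^2}m-\frac{\sqrt2\eps}\sigma\sqrt{1+mt}.
\]
If $t=0$, let $m\to\infty$. Otherwise put $u=(n^2\eps^2t/\sigma^2)^{1/3}$. We may assume $u<1/3$, and we take $m=\lceil n^2/u\rceil$. Then $1+mt\le2+n^2t/u$, so $\Pi\le\alpha+2\eps/\sigma+(1+\sqrt2)u$. \qed

\subsection{Proof of Corollary~\ref{cor:imp}}

Let $d=(1-\alpha)/4$. Choose $\sigma\in(0,1/2]$ with $P(s(X)<\sigma)\le d$, and let $\eps_0=d\sigma/2$. For any calibrated algorithm, apply Theorem~\ref{thm:finite} with $t=\min\{1,\sigma^2(d/3)^3/(n\eps)^2\}$. This gives $\Pr(p_n(X)>t)\ge d$. Hence $t<1$ and $\tau_n(\A,P)\ge dt=d\sigma^2(d/3)^3/(n\eps)^2$. \qed

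\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For each $n$, fix a distribution-free $(\eps,\alpha)$-calibrated algorithm and fit $h_n$ on $\D_n\sim P^n$. Let $(X,Y)\sim P$ be independent of it. Write $L(X)$ for the level set containing $X$, $p=p_n(X)$ and $q=p/\ts$. By \eqref{eq:R1}, both $\ts$ and $n\eps\ts$ tend to zero.

\paragraph{Step 1 (Planting spikes).}
Let $Y'=1-Y$ if $s(X)\ge\sqrt\eps$, and $Y'=Y$ otherwise. The law $F$ of $(X,Y')$ satisfies $F_X=P_X$ and $F\le\eps^{-1/2}P$. For $w>0$, put $u=nw$ and $N=\lceil2/u^2\rceil$. For a set $L\subseteq\X$ and a label $y$, define
\[
v_w(L,y)=\frac{(P-NwF)(L\times\{1\})+wy}{(1-Nw)P_X(L)+w}.
\]
Let $H_w$ be the event that $p>0$ and $|v_w(L(X),Y')-h_n(X)|>\eps$.

\begin{lemma}\label{lem:spike}
There are an absolute constant $u_0\in(0,1]$ and a function $C(u)$, with $C(u)\to e/2$ as $u\to0$, such that whenever $u\le u_0$, $Nw\le\sqrt\eps<1$ and $t\in(0,1)$,
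\[
\E\big[p\,\one\{p\le t\}\one_{H_w}\big]\le\frac{C(u)\,\alpha u^2}{(1-\sqrt\eps)(1-t)^N}+t\Big(\sqrt u+\frac{3t}u\Big).
\]
\end{lemma}

\begin{proof}
The measure $R=(P-NwF)/(1-Nw)$ is a probability distribution with $R_X=P_X$. Draw spikes $W_1,\dots,W_N$ independently from $F$, and let $Q=(1-Nw)R+w\sum_j\delta_{W_j}$. If $L$ contains exactly one spike, with label $y$, its label mean under $Q$ is $v_w(L,y)$.

Sample $n$ points from $Q$. Let $I\subseteq[n]$ index the points drawn from the spike component, so that $T=|I|\sim\mathrm{Bin}(n,Nw)$. Given $I$, no spike is used twice with probability $\phi(T)=\prod_{i<T}(1-i/N)_+$. Given also this event, the points are independent, with law $F$ on $I$ and $R$ elsewhere. The $N-T$ unused spikes are then further independent draws from $F$. If the weight $\phi(T)$ is omitted, this description generates $\D_n\sim P^n$, because $NwF+(1-Nw)R=P$. We use this joint law for $(I,\D_n)$ below.

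Call a level set \emph{clean} if it contains no $X_i$ with $i\in I$. Let $L$ be clean with $0<P_X(L)\le t$. Its $Q$-mass is at least $(1-\sqrt\eps)P_X(L)$. The conditional probability that it receives exactly one unused spike and is miscalibrated is at least
\[
(N-T)(1-t)^N\Pr(X\in L,\ H_w\mid h_n).
\]
Sum over $L$ and average the calibration guarantee over $Q$. For any integer $T_0<N$ we get
\[
\alpha\ge\phi(T_0)(N-T_0)(1-\sqrt\eps)(1-t)^N\,\E\big[p\,\one\{p\le t\}\one_{H_w}\one\{T\le T_0,\ L(X)\text{ clean}\}\big].
\]
Dropping the last indicator increases the expectation by at most $t(\Pr(T>T_0)+t\,\E T)$. We have $\E T=Nu\le3/u$. Take $T_0=\lceil Nu(1+u^{1/4})\rceil$. Chebyshev's inequality gives $\Pr(T>T_0)\le1/(Nu^{3/2})\le\sqrt u$. As $u\to0$, we have $T_0/N\to0$ and $T_0^2/(2N)\to1$, so $\phi(T_0)\to1/e$. The claim follows with $C(u)=1/(u^2\phi(T_0)(N-T_0))$.
\end{proof}

\paragraph{Step 2 (Very light level sets are negligible).}
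We show that
\begin{equation}\label{eq:tight}
\lim_{\beta\downarrow0}\limsup_n\Pr(q\le\beta)=0.
\end{equation}
Fix $\beta\in(0,1)$. Let $t\in[\beta\alpha\ts,\beta\ts]$ and $w=4\eps t$. Uniformly over such $t$, we have $u\to0$. For large $n$, the bound $N\le3/u^2$ gives $Nw\le\eps/\beta\le\sqrt\eps$ and $(1-t)^{-N}\le e^{\alpha\ts/t}$. If $0<p\le t$, then
\[
v_w(L(X),1)-v_w(L(X),0)\ge\frac w{t+w}=\frac{4\eps}{1+4\eps}>2\eps.
\]
So at least one value of $Y'$ triggers $H_w$, and $\Pr(H_w\mid h_n,X)\ge s(X)$. Dividing the bound of Lemma~\ref{lem:spike} by $t/2$ yields, for large $n$,
\[
\E\big[s(X)\one\{t/2<p\le t\}\big]\le64\,\frac t\ts\,e^{\alpha\ts/t}+4\sqrt{n\eps t}+\frac2{n\eps}.
\]
Sum this over $t=2^{-j}\beta\ts$ with $0\le j\le\log_2(1/\alpha)$. The first terms contribute at most $128e\beta$ from $t\ge\alpha\ts$, and at most $128\alpha e^{1/\beta}=o(1)$ from $t<\alpha\ts$. The remaining terms contribute $O\big(\sqrt{n\eps\ts}+(1+\ln(1/\alpha))/(n\eps)\big)=o(1)$.

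These intervals cover $\beta\alpha\ts<p\le\beta\ts$. Theorem~\ref{thm:finite} handles $p\le\beta\alpha\ts=\beta/(n\eps)^2$. Thus, for every $\sigma\in(0,1/2]$,
\[
\limsup_n\Pr(q\le\beta)\le P(s(X)<\sigma)+3(\beta/\sigma^2)^{1/3}+128e\beta/\sigma.
\]
Let $\beta\downarrow0$ and then $\sigma\downarrow0$. Since $P$ is noisy, this gives \eqref{eq:tight}.

\paragraph{Step 3 (The spike mass that a level set withstands).}
Let $a_0=1/(4e)$ and fix $\beta\in(0,a_0)$. Write $h=h_n(X)$ and $v=\E[Y\mid h_n,h_n(X)]$, and let
\[
G=\{\beta\le q\le a_0,\ |v-h|\le\eps\}.
\]
On $G$, define the nonnegative variable
\[
V=q\,\frac{\eps+h-v}{2\eps(1-v)}\ \text{ if }Y=0,\qquad V=q\,\frac{\eps-h+v}{2\eps v}\ \text{ if }Y=1.
\]
The denominator in use is almost surely positive. Given $(h_n,h_n(X))$, the quantities $q,v,h$ are fixed and $Y\sim\mathrm{Bernoulli}(v)$. Therefore
\begin{equation}\label{eq:meanV}
\E[V\mid h_n,h_n(X)]\le q\quad\text{on }G,
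\end{equation}
with equality if $0<v<1$. We claim that for each fixed $x>0$,
\begin{equation}\label{eq:quad}
\limsup_n\E\big[q\,\one_G\one\{V\le x\}\big]\le2ex^2.
\end{equation}

Fix $x'>x$, and take $w=2\eps x'\ts$ and $t=a_0\ts$. Then $u=2x'/(\alpha n\eps)\to0$, $Nt=O(\alpha)$, $Nw=O(\alpha\eps)$ and $t/u\to0$. Let $v^F$ be the label mean of $L(X)$ under $F$. Uniformly on $G$,
\[
v_w(L(X),y)-v=\frac{Nwp(v-v^F)+w(y-v)}{(1-Nw)p+w}=\frac{2\eps x'}q(y-v)+o(\eps).
\]
Fix $\zeta>0$. Suppose that $G$ holds, $V\le x$, $Y'=1-Y$ and $|Y'-v|\ge\zeta$. If $Y=0$, then $\eps+h-v\le2\eps x(1-v)/q$, so
\[
v_w(L(X),1)-h-\eps\ge2\eps(x'-x)\zeta/a_0-o(\eps)>0
\]
for large $n$. If $Y=1$, the same lower bound holds for $h-\eps-v_w(L(X),0)$. In both cases $H_w$ occurs.

The excluded cases are rare. We have $\Pr(Y'\ne1-Y)=P(s(X)<\sqrt\eps)\to0$. Also $\Pr(|1-Y-v|<\zeta)\le2\zeta$, since $|1-Y-v|$ is the conditional probability of the observed label. Divide the bound of Lemma~\ref{lem:spike} by $\ts$ and use $\alpha u^2/\ts=4x'^2$. This bounds the left side of \eqref{eq:quad} by $2ex'^2+2a_0\zeta$. Let $\zeta\downarrow0$ and $x'\downarrow x$.

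\paragraph{Step 4 (Combining the constraints).}
For $z\ge0$, define
\[
\psi(z)=\int_0^{a_0}\frac{\one\{z\le x\}}{\max(x,\beta)^2}\,dx.
\]
This function is convex and nonincreasing, and $q\psi(q)=1-q/a_0$ on $G$. By \eqref{eq:meanV} and Jensen's inequality,
\[
\E[\one_G(1-q/a_0)]\le\E[\one_G\,q\,\psi(V)]=\int_0^{a_0}\frac{\E[q\one_G\one\{V\le x\}]}{\max(x,\beta)^2}\,dx.
\]
The integrand is at most $a_0/\beta^2$. By \eqref{eq:quad} and the reverse Fatou lemma, the limit superior of the integral is at most $2ea_0=1/2$. Finally,
\[
1-q/a_0\le\one_G(1-q/a_0)+\one\{q<\beta\}+\one\{|v-h|>\eps\},
\]
and the last event has probability at most $\alpha\to0$. Take expectations, let $n\to\infty$, and then let $\beta\downarrow0$ using \eqref{eq:tight}. We obtain $\liminf_n\E q\ge a_0/2=1/(8e)$. \qed

\subsection{Proof of Proposition~\ref{prop:mono}}

Split $[0,1]$ into $m$ intervals $J_1,\dots,J_m$ with $P(Z\in J_j)=1/m$. For $\xi\in\{\pm1\}^m$, let $Q_\xi$ have marginal $P_X$ and conditional mean $\eta+3\eps\xi_j$ on $\{f\in J_j\}$. Let $\overline Q$ be the average of $Q_\xi^n$ over $\xi$. Put
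\[
c_j=9\eps^2\,\E\left[\frac{\one\{Z\in J_j\}}{\eta(X)(1-\eta(X))}\right]\le\frac{18\eps^2}{\sigma m}.
\]
With $\xi,\xi'$ independent and uniform,
\[
1+\chi^2(\overline Q\,\|\,P^n)=\E\Big(1+\sum_jc_j\xi_j\xi_j'\Big)^n\le\exp\Big(\frac{n^2}2\sum_jc_j^2\Big).
\]
Pinsker's inequality and $\mathrm{KL}\le\ln(1+\chi^2)$ give $d_{\mathrm{TV}}(\overline Q,P^n)\le9n\eps^2/(\sigma\sqrt m)$.

Let $\Phi(h_n)$ be the $P_X$-mass of the points that are calibrated to within $\eps$ under $P$ and whose level interval lies inside a single $J_j$. Under every $Q_\xi$, the label mean of such a level set moves by $3\eps$. Hence $\Phi(h_n)\le\err_{Q_\xi}(h_n)$, and so $\E_{\overline Q}\Phi(h_n)\le\alpha$. At most $m-1$ level intervals meet more than one $J_j$. Therefore
\[
\Pr(p_n(X)\le t)\le\E_{P^n}\Phi(h_n)+\alpha+(m-1)t\le2\alpha+\frac{9n\eps^2}{\sigma\sqrt m}+(m-1)t.
\]
Take $m=\lceil3u/t\rceil$ with $u=(n^2\eps^4t/\sigma^2)^{1/3}$. The last two terms sum to at most $(3\sqrt3+3)u\le9u$. \qed

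\section{Proofs of results in Section~\ref{sec:upper}}

\subsection{Common notation and bounds}

Here $P$ is an arbitrary distribution. Let $\pi_b,\mu_b$ be the true mass and label mean of bin $b$, and $w_c,\mu_c$ those of cell $c$. Cells of mass zero are ignored. Put $\kappa_b=\sum_{c\subseteq b}w_c^2$ and $\kappa=\sum_cw_c^2$.

Let $\Delta$ be the deviation in Lemma~\ref{lem:dkw}. The constant forecast in step 1 is within $\Delta$ of $\E Y$. On $E$ we have
\begin{equation}\label{eq:bins}
\widehat\pi_b\ge\frac1{2B},\qquad|\widehat\pi_b-\pi_b|\le2\Delta,\qquad|\widehat\mu_b-\mu_b|\le2B\Delta.
\end{equation}
For the last bound, note that $\widehat\pi_b(\widehat\mu_b-\mu_b)=(1-\mu_b)P_n(Z\in b,Y=1)-\mu_bP_n(Z\in b,Y=0)$, and that this expression vanishes when the empirical measure $P_n$ is replaced by $P$. It follows that
\begin{equation}\label{eq:chi}
\E\Big[\one_E\sum_b\frac{\pi_b^2}{\widehat\pi_b}\Big]\le1+\E\Big[\one_E\sum_b\frac{(\pi_b-\widehat\pi_b)^2}{\widehat\pi_b}\Big]\le1+8B^2\E\Delta^2\le1+\frac{32B^2}n.
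\end{equation}
On $E$, two test points tie only if they share a cell, or lie in different cells with the same bin and colour. Thus
\begin{equation}\label{eq:tie}
\tau_n(\A,P)\le\Pr(E^c)+\E[\one_E\kappa]+\E\Big[\one_E\sum_b\pi_b^2\sum_k\theta_{b,k}^2\Big].
\end{equation}

Now condition on a sample in $E$ and fix a level $(b,k)$. Let $I_c$ indicate that cell $c\subseteq b$ has colour $k$. Define
\[
M=\sum_{c\subseteq b}w_cI_c,\qquad S=\sum_{c\subseteq b}w_c(\mu_c-\mu_b)I_c,\qquad r=r_{b,k}=\pi_b\theta_{b,k}.
\]
The level set has mass $M$ and, if $M>0$, label mean $\mu_b+S/M$. Over the random colours,
\begin{equation}\label{eq:mom}
\E M=r,\qquad\E S=0,\qquad\max\{\operatorname{Var}M,\operatorname{Var}S\}\le\theta_{b,k}\kappa_b.
\end{equation}
Since distinct levels have distinct forecasts, $\err_P(h_n)$ is the sum of $M$ over the miscalibrated levels.

\subsection{Proof of Theorem~\ref{thm:uniform}}

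\paragraph{Step 1 (The cells are light).}
We claim that $\E[\one_E\kappa]\le6/n^2$. Draw $n+2$ independent scores. Call a pair of indices \emph{special} if, at some dyadic depth, its two scores share a cell while the other $n$ scores are separated from one another. Then $\E[\one_E\kappa]\le\Pr(\{n+1,n+2\}\text{ is special})$.

Two special pairs must intersect, since both share a cell at the smaller of their two depths. Three pairs $\{i,j\},\{i,k\},\{i,l\}$ cannot all be special: if the first has the smallest depth, then scores $k$ and $l$ share a cell at that depth. A family of pairwise intersecting pairs is a star or a triangle, so at most three pairs are special. Exchangeability now bounds the probability by $3/\binom{n+2}2\le6/n^2$.

\paragraph{Step 2 (Calibration).}
We may assume $1/n\le\eps/4$, since otherwise the stated $\alpha$ exceeds one. The event $\Delta>\eps/(8B)$ has probability at most $2\exp(-n\eps^2/(128B^2))$. Suppose it does not occur. Then the constant forecast has no error. On $E$, \eqref{eq:bins} gives $\pi_b\ge\widehat\pi_b/2$, so $K_b\le2K\widehat\pi_b\le4K\pi_b$. It also shows that every forecast in bin $b$ is within $\eps/2$ of $\mu_b$.

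A miscalibrated level therefore has $|S|>\eps M/2$. Considering $M\ge r/2$ and $M<r/2$ separately gives
\[
M\,\one\{|S|>\eps M/2\}\le\frac{8S^2}{\eps^2r}+\frac{2(M-r)^2}r.
\]
By \eqref{eq:mom}, the right side has mean at most $10\kappa_b/(\eps^2\pi_b)$. The sum over all levels is at most $40K\kappa/\eps^2$. Step 1 now gives the calibration claim.

\paragraph{Step 3 (Ties).}
If $P\in\Pf$, then $E$ holds almost surely. Since $\sum_k\theta_{b,k}^2\le1/(K\widehat\pi_b)$, the bounds \eqref{eq:chi} and \eqref{eq:tie} give $\tau_n(\A,P)\le6/n^2+2/K$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Necessity follows from Corollary~\ref{cor:imp}. For sufficiency, apply Theorem~\ref{thm:uniform} with $B=1$, $K=4/\tau_n=o(n^2)$ and $\eps_n=(K/n^2)^{1/4}+n^{-1/4}$. The failure probability tends to zero, and the tie probability is eventually at most $\tau_n$. For the finitely many remaining $n$, take $\eps_n=1$. \qed

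\subsection{Proof of Theorem~\ref{thm:geometric}}

Fix $a$ with $1<4ea<\lambda$. The constant $\delta$ will be chosen small. Write
\[
t=a\ts,\qquad\omega=(1-e^{-1/\delta})^{-1},\qquad\eps''=(1-\delta)\eps'.
\]
All $o(1)$ terms below are uniform in $P$, $f$, the cells and the levels. The letter $C$ denotes constants depending only on $a$, $\delta$ and $B$. Since $t\le\gamma_b\le2Bt\to0$,
\begin{equation}\label{eq:theta}
\theta_{b,k}=(1+o(1))\,\omega\gamma_be^{-k\gamma_b}.
\end{equation}
Steps 1--3 use only \eqref{eq:theta} and four-wise independence of the colours.

\paragraph{Step 1 (One level).}
By Lemma~\ref{lem:dkw} and \eqref{eq:R2}, the event $\Delta>\delta\eps/(4B)$ has probability $o(\alpha)$. Outside this event the constant forecast has no error. So condition on a sample in $E$ with $\Delta\le\delta\eps/(4B)$. By \eqref{eq:bins},
\begin{equation}\label{eq:r}
\pi_b=(1+o(1))\widehat\pi_b,\qquad r_{b,k}=(1+o(1))\,\omega te^{-k\gamma_b}.
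\end{equation}
Moreover, for large $n$, every forecast in bin $b$ is within $\delta\eps$ of $\mu_b+\eps'(1-2\mu_b)$.

Fix a level, and abbreviate $\theta=\theta_{b,k}$ and $\Lambda=\theta\kappa_b/(\eps r)^2$. Call a cell \emph{large} if $w_c>\delta^3\eps r$. Let $S'$ be the part of $S$ that comes from the other cells. Consider four events:
\begin{enumerate}
\item[(i)] $|M-r|>\delta r$;
\item[(ii)] the level contains a cell with $w_c>2\eps''r$;
\item[(iii)] the level contains at least two large cells;
\item[(iv)] $|S'|>\delta\eps r$.
\end{enumerate}
Suppose none occurs. Then the level has at most one large cell, and that cell has mass at most $2\eps'M$. Hence $(S-S')/M$ lies in $[-2\eps'\mu_b,\,2\eps'(1-\mu_b)]$, which is the interval with centre $\eps'(1-2\mu_b)$ and radius $\eps'$. Also $|S'|/M\le2\delta\eps$. The calibration gap is thus at most $\eps'+3\delta\eps=\eps$.

We bound the four events in turn. By \eqref{eq:mom},
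\[
\E[M\one_{\text{(i)}}]\le\E[(r+|M-r|)\one_{\text{(i)}}]\le\frac{2\operatorname{Var}M}{\delta^2r}\le\frac{2\eps^2}{\delta^2}\,r\Lambda.
\]
Union bounds give $\Pr(\text{ii})\le\theta\,\#\{c\subseteq b:w_c>2\eps''r\}$ and $\Pr(\text{iii})\le\Lambda^2/\delta^{12}$.

For (iv), the identity $\E S=0$ gives $|\E S'|\le\theta\sum_{c\text{ large}}w_c\le\Lambda\eps r/\delta^3$. Expanding the fourth moment gives
\[
\E(S'-\E S')^4\le(\delta^3\eps r)^2\theta\kappa_b+3(\theta\kappa_b)^2=(\eps r)^4(\delta^6\Lambda+3\Lambda^2).
\]
If $\Lambda\le\delta^4/2$, then $|\E S'|\le\delta\eps r/2$, and Markov's inequality gives $\Pr(\text{iv})\le16\delta^2\Lambda+48\Lambda^2/\delta^4$. Otherwise $\Pr(\text{iv})\le1\le4\Lambda^2/\delta^8$.

Outside (i) we have $M\le(1+\delta)r$. The expected miscalibrated mass of the level is therefore at most
\begin{equation}\label{eq:level}
(1+\delta)\frac{r^2}{\pi_b}\,\#\{c\subseteq b:w_c>2\eps''r\}+(32\delta^2+o(1))\,r\Lambda+Cr\Lambda^2.
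\end{equation}

\paragraph{Step 2 (Summing over levels).}
Fix a cell $c\subseteq b$. Let $k_0$ be the least colour with $2\eps''r_{b,k_0}<w_c$, if there is one. Then $r_{b,k_0}\le\min\{w_c/(2\eps''),2t\}$. By \eqref{eq:r} and $\pi_b\gamma_b=(1+o(1))t$,
\[
\sum_{k\ge k_0}\frac{r_{b,k}^2}{\pi_b}\le\frac{(1+o(1))\,r_{b,k_0}^2}{\pi_b(1-e^{-2\gamma_b})}\le(1+o(1))\,\frac{\min(w_c,4\eps t)^2}{8\eps''^2t}.
\]
For the other terms in \eqref{eq:level}, we use
\[
r\Lambda=\frac{\kappa_b}{\pi_b\eps^2},\qquad\frac{K_b}{\pi_b}\le\frac2{\delta t},\qquad\pi_br\ge\frac tC,\qquad\frac1{\eps^2t}=\frac{\alpha n^2}a.
\]
These give $\sum_{b,k}r\Lambda\le2\alpha n^2\kappa/(a\delta)$ and $\Lambda\le C\alpha n^2\kappa$. Put $\widetilde\kappa=\sum_c\min(w_c,4\eps t)^2$. The conditional mean of $\err_P(h_n)$ is then at most
\[
\alpha\left[\frac{(1+\delta+o(1))\,n^2\widetilde\kappa}{8a(1-\delta)^2(1-3\delta)^2}+\Big(\frac{64\delta}a+o(1)\Big)n^2\kappa+C\alpha(n^2\kappa)^2\right].
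\]
The cells are fixed, so this bound does not depend on the sample. It is incurred only on $E$. Multiply it by $\Pr(E)$ and apply Lemma~\ref{lem:birthday}, noting that $4n\eps t\to0$. Since $\alpha\to0$,
\[
\E[\err_P(h_n)]\le\alpha\left[\frac{1+\delta}{4ea(1-\delta)^2(1-3\delta)^2}+\frac{64C_0\delta}a+o(1)\right].
\]
Because $4ea>1$, the limit of the bracket is less than one when $\delta$ is small.

\paragraph{Step 3 (Ties).}
By \eqref{eq:theta}, $\sum_k\theta_{b,k}^2\le(1+o(1))\omega^2t/(2\widehat\pi_b)$. A union bound gives $\Pr(E^c)+\kappa\le n^2\kappa$. Thus \eqref{eq:chi} and \eqref{eq:tie} yield
\[
\tau_n(\A,P)\le n^2\kappa+(1+o(1))\,\omega^2a\ts/2.
\]
For small $\delta$ we have $\omega^2a/2<\lambda/(8e)$, as required.

\paragraph{Step 4 (Removing the randomness).}
Index the cells by the field with $2^n$ elements. The values of a uniformly random polynomial of degree at most three are uniform and four-wise independent, by interpolation; this is the standard hash family of \cite{WC}. For each bin $b$, split the field into classes whose sizes are within one of $2^n\theta_{b,k}$. Colour each cell by the class of its polynomial value. Since $\theta_{b,k}\ge t/C$ and $\ts\ge n^{-2}$, the rounding preserves \eqref{eq:theta}. Steps 1--3 therefore still apply.

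There are $16^n$ such polynomials. Given the unordered sample, on $E$, the ranking of $Z_1,\dots,Z_n$ is a uniform permutation. Number the permutations, and select the polynomial by reducing this number modulo $16^n$. The result is within total variation distance $16^n/n!=o(n^{-2})$ of uniform. The bounds in Steps 2 and 3 thus change by $o(\alpha)$ and $o(\ts)$ respectively, which their slack absorbs. \qed

\section{Auxiliary results}\label{app:aux}

\begin{lemma}[Ball's cube slicing theorem \cite{Ball}]\label{lem:ball}
If $\xi_1,\dots,\xi_d$ are independent and uniform on $[-1,1]$, and $z\in\mathbb R^d$ is nonzero, then $\sum_jz_j\xi_j$ has a density bounded by $1/(\sqrt2\,\|z\|_2)$.
\end{lemma}

This is a rescaling of the statement that every hyperplane section of the unit cube has volume at most $\sqrt2$.

\begin{lemma}\label{lem:dkw}
Let $P_n$ be the empirical measure of $\D_n$. Let $\Delta$ be the supremum of $|(P_n-P)(Z\in J,Y=y)|$ over intervals $J\subseteq[0,1]$ and labels $y$. Then $\Pr(\Delta>x)\le2e^{-nx^2/2}$ for all $x>0$, and $\E\Delta^2\le4/n$.
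\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that an empirical distribution function deviates from the true one by more than $z$ with probability at most $2e^{-2nz^2}$. Apply it to $Z+2Y$ with $z=x/2$. Integrating the tail gives the second claim.
\end{proof}

\begin{lemma}[Birthday bounds]\label{lem:birthday}
Let $E$ be the event that $n$ independent draws from a probability vector $(w_c)$ are distinct, and let $\kappa=\sum_cw_c^2$. There is an absolute constant $C_0$ such that $(n^2\kappa)^j\Pr(E)\le C_0$ for $j=1,2$ and $n\ge8$. If $nz_n\to0$, then uniformly in $(w_c)$,
\[
n^2\Pr(E)\sum_c\min(w_c,z_n)^2\le2/e+o(1).
\]
\end{lemma}

\begin{proof}
Let $n'=n-n^{2/3}$. Take an infinite sequence of draws and an independent $T\sim\mathrm{Poisson}(n')$. Chebyshev's inequality gives $\Pr(T\le n)\ge1-n^{-1/3}$. If $E$ holds and $T\le n$, the first $T$ draws are distinct. Their cell counts are independent Poisson variables with means $x_c=n'w_c$. Using $x-\ln(1+x)\ge x^2/(2(1+x))$, we get
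\[
(1-n^{-1/3})\Pr(E)\le\prod_c(1+x_c)e^{-x_c}\le\exp\Big(-\sum_c\frac{x_c^2}{2(1+x_c)}\Big).
\]
With $y=n'^2\kappa$, we have $x_c\le\sqrt y$, so the right side is at most $\exp(-y/(2+2\sqrt y))$. This proves the first claim.

For the second claim, $x^2/(1+x)$ is increasing, so we may replace $w_c$ by $\min(w_c,z_n)$ in the exponent. With $\widetilde y=n^2\sum_c\min(w_c,z_n)^2$, this gives $\Pr(E)\le(1+o(1))e^{-(1-o(1))\widetilde y/2}$. The claim follows from $\sup_{y\ge0}ye^{-y/2}=2/e$.
\end{proof}

\end{document}
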